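# Best Possible Q-Learning Converges by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperating agents that cannot see one another's actions can still learn the optimal joint policy of a stochastic environment. Jiang and Lu (2023) showed this for *best possible operator* and for its randomized form, *simplified best possible operator*. However, the simplified operator is not a contraction, and their proof for it builds a limiting argument on top of the analysis of the first operator. We prove both theorems by one short induction. The observation is that keeping the larger of the old value and a target selected with probability $p$ is, in expectation, at least as good as moving toward that target with learning rate $p$. The induction also bounds the expected error after $k$ updates by a constant times $(1-p(1-\gamma))^k$, and a two-state game attains this bound exactly.

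## 1 Introduction

In fully decentralized cooperative reinforcement learning, agents share a reward, but each observes only the state and its own action. The transitions that an agent experiences then depend on the changing behavior of its teammates. Lauer and Riedmiller (2000) handled deterministic environments by letting each agent keep the largest target it has seen. Jiang and Lu (2023) extended this to stochastic environments with two operators, which underlie best possible Q-learning (BQL). The first maximizes the expected target over all transition probabilities that the teammates can induce. The second selects one of them at random and accepts the target only if it is an improvement. Their main result, Theorems 2.4 and 2.6, is that both operators lead the agents to the optimal joint policy when that policy is unique.

The difficulty lies in the second operator, since a single update may leave the largest error unchanged. Existing arguments therefore work with many updates together. Jiang and Lu first establish that a limit exists, and then identify it by an $\epsilon$-argument that reuses their analysis of the first operator. For a related single-agent algorithm, Tian et al. (2022) divide time into random epochs in which every state receives a good update.

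We instead take the expectation of each entry's error *before* maximizing over entries. The resulting bound shrinks at every update, so an induction on the update count suffices, and the first operator is just the case $p=1$. The complete proof is Section 2.2. It uses the Bellman optimality equation and no lemma of Jiang and Lu. It also gives a sharp rate for the simplified operator, for which the original proof gives none.

## 2 Method

### 2.1 Preliminaries

We work in the tabular setting of Jiang and Lu. There are $N$ agents, a finite state space $\mathcal S$, and finite action sets. A joint action is written $\boldsymbol a=(a_i,\boldsymbol a_{-i})$. The transition probabilities are $P(s'|s,\boldsymbol a)$, the shared reward is $R(s,s')\in[r_{\min},r_{\max}]$, and the discount is $\gamma\in[0,1)$.

We use the following standard facts (Puterman, 1994, Section 6.2). The optimal joint value $Q$ lies between $r_{\min}/(1-\gamma)$ and $r_{\max}/(1-\gamma)$ and satisfies

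$$
Q(s,\boldsymbol a)=\sum_{s'}P(s'|s,\boldsymbol a)\big[R(s,s')+\gamma V(s')\big],\qquad V(s)=\max_{\boldsymbol a}Q(s,\boldsymbol a). \tag{1}
$$

A deterministic joint policy is optimal exactly when it maximizes $Q(s,\cdot)$ at every state. Fix one such policy $\boldsymbol\pi^*=(\pi_1^*,\dots,\pi_N^*)$.

The table that agent $i$ should learn is $U_i(s,a_i)=\max_{\boldsymbol a_{-i}}Q(s,a_i,\boldsymbol a_{-i})$. By definition,

$$
Q(s,\boldsymbol a)\le U_i(s,a_i)\le V(s)=U_i(s,\pi_i^*(s)). \tag{2}
$$

As in the original analysis, the agent starts from $Q_i^0\equiv r_{\min}/(1-\gamma)$. Its *possible transition probabilities* at $(s,a_i)$ are those induced by deterministic teammates, namely the distributions $P(\cdot|s,a_i,\boldsymbol a_{-i})$. Each gives a target

$$
Y_i^k(s,\boldsymbol a)=\sum_{s'}P(s'|s,\boldsymbol a)\Big[R(s,s')+\gamma\max_{a_i'}Q_i^k(s',a_i')\Big]. \tag{3}
$$

Here $\boldsymbol a_{-i}$ only labels a distribution, and the agent need not observe it. ***Best possible operator*** is

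$$
Q_i^{k+1}(s,a_i)=\max_{\boldsymbol a_{-i}}Y_i^k(s,a_i,\boldsymbol a_{-i}). \tag{4}
$$

***Simplified best possible operator*** randomly selects one distribution $P(\cdot|s,a_i,\tilde{\boldsymbol a}_{-i})$ for each pair $(s,a_i)$ and sets

$$
Q_i^{k+1}(s,a_i)=\max\big\{Q_i^k(s,a_i),\;Y_i^k(s,a_i,\tilde{\boldsymbol a}_{-i})\big\}. \tag{5}
$$

Jiang and Lu leave the law of this selection unspecified. We take it to mean that, given the past, each possible distribution is selected with probability at least some $p>0$. This includes sampling from any fixed law with full support, and allows arbitrary dependence between pairs and between agents. Section 2.3 covers the weaker reading in which each distribution merely recurs infinitely often. For operator (4), we put $p=1$.

### 2.2 Expected Gap

Define the gap and two constants by

$$
\Delta_i^k=U_i-Q_i^k,\qquad D=\frac{r_{\max}-r_{\min}}{1-\gamma},\qquad \rho=1-p+p\gamma<1 .
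$$

**Lemma 2.1.** *Under either operator, for all $i,k,s,a_i$,*

$$
\Delta_i^k(s,a_i)\ge0\qquad\text{and}\qquad \mathbb E\,\Delta_i^k(s,a_i)\le D\rho^k .
$$

*Proof.* Subtract (3) from (1). Bounding the maximum from below by its value at $\pi_i^*(s')$, and using the equality in (2), we get

$$
\begin{aligned}
Q(s,\boldsymbol a)-Y_i^k(s,\boldsymbol a)
&=\gamma\sum_{s'}P(s'|s,\boldsymbol a)\Big[V(s')-\max_{a_i'}Q_i^k(s',a_i')\Big]\\
&\le\gamma\sum_{s'}P(s'|s,\boldsymbol a)\,\Delta_i^k\big(s',\pi_i^*(s')\big).
\end{aligned}\tag{6}
$$

Both claims hold for $k=0$ by the bounds on $Q$. Suppose they hold for $k$.

*Sign.* Since $Q_i^k\le U_i\le V$, the bracket in (6) is nonnegative. Hence $Y_i^k(s,\boldsymbol a)\le Q(s,\boldsymbol a)\le U_i(s,a_i)$. Each new entry is a target or the old entry, so $\Delta_i^{k+1}\ge0$.

*Mean.* Given $(s,a_i)$, fix $\boldsymbol a=(a_i,\boldsymbol a_{-i})$ with $Q(s,\boldsymbol a)=U_i(s,a_i)$. Then

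$$
\mathbb E\,Q_i^{k+1}(s,a_i)\ge(1-p)\,\mathbb E\,Q_i^k(s,a_i)+p\,\mathbb E\,Y_i^k(s,\boldsymbol a). \tag{7}
$$

For (4) this is immediate, as $p=1$. For (5), condition on the past. The increment of the entry is always nonnegative, and with probability at least $p$ it is at least $Y_i^k(s,\boldsymbol a)-Q_i^k(s,a_i)$. Its conditional mean is therefore at least $p$ times this difference, which gives (7).

Now subtract (7) from $U_i(s,a_i)=Q(s,\boldsymbol a)$, and apply (6) and the induction hypothesis:

$$
\mathbb E\,\Delta_i^{k+1}(s,a_i)\le(1-p)D\rho^k+p\gamma D\rho^k=D\rho^{k+1}.\qquad\square
$$

Inequality (7) says that the selection probability acts as a learning rate against the best teammates. Both theorems of Jiang and Lu now follow, together with the convergence of the tables.

**Theorem 2.2.** *Under either operator, with probability one, $Q_i^k\to U_i$ for every agent $i$. If the optimal joint policy is unique, then with probability one, for all sufficiently large $k$,*

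$$
\arg\max_{a_i}Q_i^k(s,a_i)=\{\pi_i^*(s)\}\qquad\text{for all } i \text{ and } s .
$$

*That is, the agents' independent greedy choices form the optimal joint policy.*

*Proof.* By Lemma 2.1, the nonnegative series $\sum_k\Delta_i^k(s,a_i)$ has finite expectation. It is thus finite almost surely, and its terms tend to zero.

If the optimal joint policy is unique, then $\boldsymbol\pi^*(s)$ is the only maximizer of $Q(s,\cdot)$. So $U_i(s,a_i)<V(s)=U_i(s,\pi_i^*(s))$ whenever $a_i\ne\pi_i^*(s)$. These finitely many strict inequalities between entries of $U_i$ hold also for $Q_i^k$ once $k$ is large. $\square$

Under (4) nothing is random, so the conclusions hold surely and Lemma 2.1 reads $0\le U_i-Q_i^k\le D\gamma^k$.

### 2.3 Arbitrary Selection

The proof for random selection is complete. If the selections follow an arbitrary schedule, there may be no $p$ and no rate, but (6) still gives convergence.

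**Theorem 2.3.** *The conclusions of Theorem 2.2 hold on every run of (5) in which each possible distribution is selected infinitely often at each pair $(s,a_i)$ of each agent.*

*Proof.* Neither (6) nor the sign step used probability. By (5), the gaps therefore decrease to a limit $\Delta_i^\infty\ge0$. Given $(s,a_i)$, choose $\boldsymbol a$ as in the mean step. At each of the infinitely many updates that select $P(\cdot|s,\boldsymbol a)$, (5) and (6) give $\Delta_i^{k+1}(s,a_i)\le\gamma\max\Delta_i^k$, where the maximum is over all entries. Thus $\max\Delta_i^\infty\le\gamma\max\Delta_i^\infty$, and $\Delta_i^\infty=0$. The claim about greedy actions follows as before. $\square$

## 3 Related Work

The operators and the optimality theorem are due to Jiang and Lu (2023), whose arXiv numbering we follow. The table $U_i$ and the monotone update go back to Lauer and Riedmiller (2000). The distribution fixed in our mean step is the *ideal transition probability* of I2Q (Jiang and Lu, 2022).

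The original proof has four lemmas. Two of them, on greedy actions and on the bound $Q_i^k\le U_i$, are elementary and are reproved above. The other two carry the convergence argument. Their Lemma 2.3 is a sup-norm estimate for (4). Their Lemma 2.5 treats (5): it obtains a monotone limit, bounds late increments by $\epsilon$, considers an update that selects the best distribution for the *current* table, and feeds this into the estimate for (4). The mean step replaces both lemmas. It compares with one distribution fixed in advance and needs no prior knowledge that a limit exists.

Operator (4) alone can also be treated by the textbook contraction argument, from any initial table. Indeed, $|\Delta_i^k|\le c$ everywhere gives $|Q-Y_i^k|\le\gamma c$, and so $|\Delta_i^{k+1}|\le\gamma c$. This does not extend to (5), which fixes every constant table with value at least $r_{\max}/(1-\gamma)$.

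The closest alternative we know for (5) is the epoch argument of asynchronous dynamic programming (Bertsekas and Tsitsiklis, 1996). Tian et al. (2022) give a concise version for doubly-asynchronous value iteration, which samples actions and retains a best-so-far action. They prove monotonicity and boundedness, construct almost surely finite epochs in which every state samples its optimal action, and compare the iterates with those of two Bellman operators. A rate then requires a separate union bound over blocks of updates. Section 2.2 needs no epochs or comparison sequences, and obtains convergence and the rate from the same inequality.

Our two devices have precedents. Replacing the greedy action by an optimal one to get a linear bound, as in (6), is the idea behind the lower comparison systems for Q-learning of Lee and He (2019) and Lee et al. (2021). Measuring the progress of random updates in expectation is familiar from randomized linear solvers (Avron et al., 2015). Zhang et al. (2025) compute a geometric mean bound for an optimistic running estimate of a fixed maximal return, in an analysis without bootstrapping between states. Our contribution is to combine these devices through (7), so that one induction proves both BQL theorems.

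## 4 Example

A small game shows that the rate is sharp and that some condition on the selection is necessary. Take two agents with actions in $\{0,1\}$, states $\{0,1\}$, next state $s'=a_1a_2$, reward $R(s,s')=s'$, and $0<\gamma<1$. The unique optimal joint action is $(1,1)$, and $U_1(s,1)=D=1/(1-\gamma)$.

At each update, agent 1 tosses one fresh coin. At all pairs it selects the distribution for $a_2=1$ on heads and the one for $a_2=0$ on tails. By induction its table does not depend on $s$, and $0\le Q_1^k(s,0)\le Q_1^k(s,1)\le D$. The entry $x=Q_1^k(s,1)$ thus becomes $1+\gamma x$ on heads and is unchanged on tails. Since $D-(1+\gamma x)=\gamma(D-x)$,

$$
\Delta_1^k(s,1)=D\gamma^{H_k},
$$

where $H_k$ counts the heads in the first $k$ tosses.

If heads has probability $p\le1/2$, the condition of Section 2.1 holds and $\mathbb E\,\Delta_1^k(s,1)=D(1-p+p\gamma)^k$. So Lemma 2.1 is attained with equality for every $k$.

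If instead heads has probability $2^{-k-2}$ at update $k\ge0$, every distribution can still be selected at every update. Yet with probability at least $1/2$ no head ever occurs, and the table stays zero. Positive selection probabilities alone are therefore not enough.

## 5 Conclusion

Both best possible operators keep each agent's table below $U_i$ and, in expectation, move it at least a fraction $p$ of the way toward the target given by the best teammates. One induction turns these two facts into convergence, optimality of the greedy joint policy, and a sharp rate. Like the original theorems, these results concern the exact tabular operators and do not cover the sampling or neural approximation errors of BQL implementations.

## References

Avron, H., Druinsky, A., and Gupta, A. Revisiting asynchronous linear solvers: Provable convergence rate through randomization. *Journal of the ACM*, 62(6), 2015.

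Bertsekas, D. P. and Tsitsiklis, J. N. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

Jiang, J. and Lu, Z. I2Q: A fully decentralized Q-learning algorithm. In *NeurIPS*, 2022.

Jiang, J. and Lu, Z. Best possible Q-learning. arXiv:2302.01188, 2023. Published in *UAI*, PMLR 286:1895–1908, 2025.

Lauer, M. and Riedmiller, M. An algorithm for distributed reinforcement learning in cooperative multi-agent systems. In *ICML*, 2000.

Lee, D. and He, N. A unified switching system perspective and O.D.E. analysis of Q-learning algorithms. arXiv:1912.02270, 2019.

Lee, D., Hu, J., and He, N. A discrete-time switching system analysis of Q-learning. arXiv:2102.08583, 2021.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Tian, T., Young, K., and Sutton, R. S. Doubly-asynchronous value iteration: Making value iteration asynchronous in actions. In *NeurIPS*, 2022. arXiv:2207.01613.

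Zhang, R., Wang, S., Chen, W., Zhou, Y., Zhao, Z., Zhang, Z., Zhang, R., and Albrecht, S. V. Optimistic $\epsilon$-greedy exploration for cooperative multi-agent reinforcement learning. arXiv:2502.03506, 2025.

## Appendix A. Efficiency of the Operators

Lemma 2.1 also bounds the number of updates needed to find the optimal joint policy. Suppose that this policy is unique and that there are at least two joint actions, and let

$$
g=\min_s\ \min_{\boldsymbol a\ne\boldsymbol\pi^*(s)}\big[V(s)-Q(s,\boldsymbol a)\big]>0 .
$$

For $a_i\ne\pi_i^*(s)$ we have $Q_i^k(s,a_i)\le U_i(s,a_i)\le V(s)-g$. Hence $\pi_i^*(s)$ is the only greedy action whenever $\Delta_i^k(s,\pi_i^*(s))<g$. By Markov's inequality and a union bound, the probability that this fails for some agent and state after $k$ updates is at most $N|\mathcal S|D\rho^k/g$. Since $\rho\le e^{-p(1-\gamma)}$, the greedy joint policy is optimal with probability at least $1-\delta$ whenever

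$$
k\ \ge\ \frac{1}{p(1-\gamma)}\,\ln\frac{N|\mathcal S|D}{g\,\delta}.
$$
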